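\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{float}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{obs}{Observation}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\VC}{\mathrm{VC}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\clip}{\mathrm{clip}}

\title{The Sample Complexity of Multivalid Learning\\ for Every Collection of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

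\begin{document}
\maketitle

\begin{abstract}
We determine how many samples are needed to learn multicalibrated predictions with respect to any given collection of groups $\cG$ that includes the whole population. For calibration error $\alpha$ the answer is $(\VC(\cG)+s_\cG(\alpha))/\alpha^2$, up to a factor of $O(\log^4(1/\alpha))$. Here $s_\cG$ is a new parameter, the \emph{staircase dimension}, which also measures how many distinct values a multicalibrated predictor must use. The same formula holds for multivalid prediction intervals when labels have bounded densities. The rate was previously known for fixed finite collections, where it is $\alpha^{-2}$, and in the worst case over collections that grow as $\alpha$ shrinks, where it is $\alpha^{-3}$.

The formula shows that no fixed collection has the cubic rate. For every infinite collection, either learning is impossible or the exponent lies between $5/2$ and a number strictly below $3$. If each individual belongs to at most $d$ proper subgroups, the worst-case exponent is exactly $3-\frac1{d+1}$. This is also the exact exponent for halfspaces, balls and boxes in $\mathbb{R}^d$.
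\end{abstract}

\section{Introduction}

Suppose that a hospital network wants to give each incoming patient a risk estimate or a prediction interval. These statements should be correct on average among the patients who receive any particular one of them. They should stay correct within every clinic, every postal code and every age range. How many past records does the network need?

\citet{GJNPR} call such guarantees \emph{multivalid}. For means they are the multicalibration guarantees of \citet{HKRR}. Gupta et al.\ gave online algorithms for multivalid prediction and turned them into batch learners that make one pass over the data. They also studied how the cost depends on the collection of groups $\cG$. Their bounds grow with $\log|\cG|$, and remain finite for infinite collections in which each individual belongs to few groups.

Later work settled the worst case. When validity is measured conditionally on the exact prediction, $\tilde O(\alpha^{-3})$ samples suffice for error $\alpha$ with polynomially many groups, and some collections require $\tilde\Omega(\alpha^{-3})$ \citep{CLNR}. This does not answer the hospital's question, for two reasons.

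\paragraph{Worst-Case Groups:} The hard collections are built from error-correcting codes, and they change with $\alpha$. A user has one collection, usually with a simple structure. As far as we know, the exponent of $1/\alpha$ has not been determined for any infinite learnable collection, even for intervals of a single feature such as age.

\paragraph{No Governing Parameter:} In binary classification, the VC dimension determines both whether a class can be learned and at what rate. No analogous quantity has been available for multicalibration. As we will see, the VC dimension does not determine the rate.

\medskip
In this paper we identify the missing parameter and prove matching upper and lower bounds for every collection that includes the whole population.

\subsection{Our Results and Techniques}

Informally, a \emph{staircase} is a list of individuals, placed in order along $[0,1]$, such that every cut in the order can be detected by a signed combination of groups. The signs may depend on the cut, but the weights of the groups may not. An individual at distance $t$ from the cut must be classified with margin $\alpha/t$. The \emph{staircase dimension} $s_\cG(\alpha)$ is the length of the longest staircase (Definition~\ref{def:stair}). It always lies between $1$ and $1/\alpha$.

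Write $T_\cG(\alpha)$ for the number of samples needed to learn a possibly randomized predictor with multivalidity error $\alpha$ (Definition~\ref{def:sc}).

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that for every collection $\cG$ containing the whole domain and every $\alpha\le c$,
\[
c\cdot\frac{\VC(\cG)+s_\cG(\alpha)}{\alpha^2}\;\le\;T_\cG(\alpha)\;\le\;C\cdot\frac{\VC(\cG)+s_\cG(\alpha)}{\alpha^2}\,\log^4\frac1\alpha .
\]
This holds for mean predictions with absolute constants. It holds for prediction intervals with constants that depend only on the coverage level and the bound on label densities.
\end{theorem}

The staircase dimension also has an operational meaning. Our learner uses $O(s_\cG(\alpha)\log(1/\alpha))$ distinct prediction values, and $\Omega(s_\cG(\alpha))$ values can be necessary even when the distribution is known. So multivalidity costs about $1/\alpha^2$ samples for each unit of VC dimension and for each prediction value that the groups force on the learner.

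The dimension is often easy to compute. Section~\ref{sec:examples} gives the following exponents of $1/\alpha$, with the whole population included as a group in each row.

\begin{center}
\begin{tabular}{ll}
\toprule
Collection of groups & Exponent\\
\midrule
any finite collection & $2$\\
intervals of the line, or any infinite hierarchy & $5/2$\\
at most $d$ proper subgroups per individual (worst case) & $3-1/(d+1)$\\
halfspaces, balls or boxes in $\mathbb{R}^d$ & $3-1/(d+1)$\\
any infinite collection of VC dimension $D<\infty$ & between $5/2$ and $3-2^{-D-1}$\\
\bottomrule
\end{tabular}
\end{center}

\citet{CLNR} ask what happens when $|\cG|$ grows slowly with $1/\alpha$. We show that the transition from exponent $2$ to exponent $3$ takes place at $|\cG|=\Theta(\log(1/\alpha))$.

\paragraph{The General Strategy}
The cubic bound comes from predicting on a grid of $1/\alpha$ values. On such a grid the learner can answer any auditor, at any $x$, by randomizing between two neighboring values. We must work with only about $s_\cG(\alpha)$ values, where this fails. We proceed as follows.
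\begin{enumerate}
\item Learn a \emph{pilot} predictor on a fine grid, and freeze it. The pilot is not multivalid. It only passes tests that divide its range into $O(s_\cG(\alpha))$ pieces.
\item Choose a coarse grid by sampling $8s_\cG(\alpha)$ predictions of the pilot.
\item Show that every auditor can be answered on the coarse grid, except when the pilot falls into certain gaps of that grid. These gaps form a staircase, so they are few, and in expectation they hold at most half of the population. The learner abstains there.
\item Repeat on the individuals for whom the learner abstained.
\end{enumerate}
The main difficulty is Step 3. The answer has to rely on the pilot, yet it can be a discontinuous function of the auditor, and the pilot was fixed before the auditor was known. We construct an answer whose reliance on the pilot is a \emph{Lipschitz} function of the auditor's scores. One pilot can then serve all auditors at an additional cost that is only polylogarithmic.

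\paragraph{Limitations}
The result concerns samples and not running time: our pilot is trained against exponentially many tests. Our predictors are randomized, as in \citet{GJNPR} and \citet{CLNR}. The lower bound covers deterministic predictors too, but the upper bound does not. Our intervals are determined by one threshold. We do not treat higher moments or adversarial sequences.

\subsection{Additional Related Work}

\citet{GJNPR} bound the largest error over a fixed set of prediction buckets. In the metric used here their result gives $\tilde O(\alpha^{-4})$ samples. The online algorithms of \citet{NRRX} and \citet{GMS} improve this to $\tilde O(\alpha^{-3})$; see \citet{CLNR} for the conversions. \citet{Oko} gives bounds of the same order in terms of the dimension of the class, including one in which the dimension enters additively. \citet{LBPK} treat vectors of properties, and \citet{JNRR} study batch multivalid coverage. \citet{HPR} characterize the sample complexity of outcome indistinguishability for tests that do not see the prediction, and \citet{SCM} prove uniform convergence of multicalibration error over a fixed class of predictors.

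The closest earlier work is \citet{CLNR}. They build particular groups that approximate all threshold functions, pair them with monotone ``staircase'' regression functions, and decode the regression function from any multicalibrated predictor. Our lower bound follows this template, and we borrow the name. We allow margins that decay with distance, and we use the groups only to confine predictions to windows. The main new fact is the converse: apart from the VC dimension, staircases are the only source of hardness. The definition is a margin-based relative of the threshold dimension \citep{ALMM}.

The exponent $5/2$ has appeared before for the weaker notion of calibrated multiaccuracy. \citet{GT} prove a lower bound of that order for deterministic predictors. \citet{LNR} obtain an upper bound by rounding a learned score to a grid fitted to its distribution, with guarantees that are uniform over grids. Our Steps 1 and 2 share this idea. \citet{HMRZ} refine a grid online in order to adapt to easy data sequences, whereas our bounds adapt to the groups and hold for the worst distribution.

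Lemmas~\ref{lem:hedge} and~\ref{lem:onepass} are versions of the hedging step and the one-pass conversion of \citet{GJNPR}. The hedging step goes back to \citet{Fos} and \citet{FH}. Lemma~\ref{lem:pilot} combines Maurey's sampling argument with chaining, in the spirit of the contraction inequality of \citet{RST}. Section~\ref{sec:examples} uses a packing argument of \citet{Dud} and a standard Ramsey argument for set systems \citep[see][]{BB}.

\section{Preliminaries}

\subsection{Notation}

Features lie in a domain $\cX$ and labels lie in $[0,1]$. A collection of groups is a family $\cG\subseteq2^\cX$, and we assume $\cX\in\cG$. Only the lower bounds use this assumption. For infinite $\cG$ we make the usual measurability assumptions of VC theory. We write $[m]=\{1,\dots,m\}$ and $z_+=\max(z,0)$, and $\clip(z)$ is the point of $[-1,1]$ nearest to $z$. The notation $\tilde O$ and $\tilde\Theta$ hides powers of $\log(1/\alpha)$.

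\subsection{Types of Predictions and Their Errors}

A \emph{predictor} $h$ assigns to each $x$ a distribution on a common finite subset of $[0,1]$. Given a distribution $\cD$ on $\cX\times[0,1]$, we draw $(x,y)\sim\cD$ and then $p\sim h(x)$. Each type of prediction has a \emph{residual} $R(v,y)$.

\paragraph{Mean Predictions} Here $R(v,y)=y-v$. Every distribution is admissible, and we set $\Lambda=1$.

\paragraph{Interval Predictions} Fix a coverage level $1-\delta\in(0,1)$ and a constant $\Lambda\ge4$. The prediction $v$ stands for the interval $[0,v]$. When $y$ is the absolute error of a point predictor $f$, this is the interval $f(x)\pm v$ for the original outcome. Here $R(v,y)=1-\delta-\ind[y\le v]$. A distribution is admissible if the conditional law of $y$ given $x$ always has density at most $\Lambda$.

\medskip
Let $\cR$ be the set of nonincreasing $\Lambda$-Lipschitz functions $r:[0,1]\to[-1,1]$ with $r(0)\ge0\ge r(1)$. In both cases, admissibility implies that $r_x(v)=\E[R(v,y)\mid x]$ belongs to $\cR$.

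\begin{definition}[Multivalidity Error]
The error of $h$ on $\cD$ is
\[
\Err_\cD(h)=\sup_{G\in\cG}\;\sum_{v}\Big|\E\big[\ind[x\in G,\ p=v]\,R(v,y)\big]\Big| .
\]
A \emph{partial} predictor may also abstain by outputting $\bot$. Its error is the same expression, summed over $v\ne\bot$.
\end{definition}

For means, this is the multicalibration error used by \citet{CLNR}.

\begin{definition}[Sample Complexity]\label{def:sc}
$T_\cG(\alpha)$ is the least $T$ for which some learner, given $T$ independent samples from any admissible $\cD$, outputs a predictor $h$ with $\Err_\cD(h)\le\alpha$ with probability at least $2/3$.
\end{definition}

\subsection{Auditors and Staircases}

\begin{definition}[Auditor]
An auditor is a function of the form
\[
\phi(x,v)=\sum_{G\in\cG}w_G\,\sigma_G(v)\,\ind[x\in G],
\]
where $w$ is a finitely supported probability vector and each $\sigma_G$ maps $[0,1]$ to $[-1,1]$.
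\end{definition}

\begin{obs}\label{obs:auditor}
Every auditor satisfies $|\phi|\le1$ and $\big|\E[\phi(x,p)R(p,y)]\big|\le\Err_\cD(h)$.
\end{obs}

\begin{definition}[Staircase Dimension]\label{def:stair}
An $\alpha$-staircase of length $M$ consists of points $x_1,\dots,x_M\in\cX$, numbers
\[
0\le\theta_1<v_1<\theta_2<\dots<v_{M-1}<\theta_M\le1,
\]
and an auditor $\phi$ such that
\[
\phi(x_j,v_i)\,(\theta_j-v_i)\ge\alpha\qquad\text{for all }i\in[M-1],\ j\in[M].
\]
The staircase dimension $s_\cG(\alpha)\ge1$ is the greatest length of an $\alpha$-staircase.
\end{definition}

If $j<j'$ then $\phi(x_j,v_j)<0<\phi(x_{j'},v_j)$, so the points of a staircase have distinct patterns of group membership. We set $v_0=0$ and $v_M=1$, and call an index $j$ \emph{short} if $v_j-v_{j-1}\le2/M$. At least $M/2$ indices are short.

The function $s_\cG$ is nonincreasing. The next lemma shows that it changes by only a constant factor when $\alpha$ does.

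\begin{lemma}\label{lem:scale}
For $\alpha\le1/2$ and every integer $k\ge1$, we have $s_\cG(\alpha)\le1/\alpha$ and $s_\cG(\alpha/k)\le k\,s_\cG(\alpha)$.
\end{lemma}
\begin{proof}
Since $|\phi|\le1$, consecutive $\theta_j$ differ by at least $2\alpha$. Hence $M\le1+1/(2\alpha)\le1/\alpha$. Now take an $(\alpha/k)$-staircase of length $M$. Some interval of length $1/k$ contains at least $M/k$ consecutive $\theta_j$. Keep these and the $v_i$ between them, and stretch that interval onto $[0,1]$, reparametrizing each $\sigma_G$ accordingly. Every difference $\theta_j-v_i$ is multiplied by $k$.
\end{proof}

\section{Learning with Few Prediction Values}\label{sec:upper}

\subsection{An Outline of the Approach}

Until Theorem~\ref{thm:upper}, $\cG$ is finite. Fix $\alpha\le1/2$ and an integer $M\ge s_\cG(\alpha)$, and set
\begin{gather*}
K=8M,\qquad J=\lceil\log_2(1/\alpha)\rceil,\qquad L=8\sqrt{\ln(1/\alpha)},\qquad n=\lceil2L\Lambda/\alpha\rceil,\\
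b=\ln(2|\cG|)+(K+1)\ln(n+1)+2 .
\end{gather*}
The fine grid is $\cP=\{0,1/n,\dots,1\}$. The argument has four parts.
\begin{enumerate}
\item Section~\ref{sec:tools} reduces learning to answering one mixture of tests at a time.
\item Section~\ref{sec:pilot} learns a pilot on $\cP$ whose residuals are nearly uncorrelated with the positive part of every auditor that has few pieces.
\item Section~\ref{sec:answer} uses the pilot to answer auditors on a grid of at most $K+2$ values. This gives a partial predictor that serves half of the population in expectation.
\item Section~\ref{sec:peel} repeats the construction on the rest. The errors form a geometric series.
\end{enumerate}

\subsection{Two Tools from Online Prediction}\label{sec:tools}

\begin{lemma}[Hedging]\label{lem:hedge}
For every $a:\cP\to[-1,1]$ there is a distribution of $q\in\cP$ such that $\E[a(q)r(q)]\le\Lambda/n$ for all $r\in\cR$.
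\end{lemma}
\begin{proof}
If $a(0)\le0$ take $q=0$, and if $a(1)\ge0$ take $q=1$. Otherwise there are neighbors $u<u'$ in $\cP$ with $a(u)>0\ge a(u')$. Mix them so that $\E[a(q)]=0$. Then $\E[a(q)r(q)]=\E[a(q)(r(q)-r(u))]\le\Lambda/n$.
\end{proof}

In the next lemma, a \emph{rule} maps each $x$ to a distribution on a finite set of actions, and a \emph{test} is a function $\ell(x,p,y)\in[-1,1]$ of the features, the action and the label. We write $\E_Q[\ell]$ for its mean when $(x,y)\sim\cD$ and $p\sim Q(x)$. The proof is in Appendix~\ref{app:onepass}.

\begin{lemma}[One Pass]\label{lem:onepass}
Let $\cH$ be a finite family of tests with costs $c_\ell\ge1$ satisfying $\sum_\ell e^{-c_\ell}\le1$. Let $\beta\ge0$. Suppose that for every probability vector $w$ on $\cH$ we have a rule $Q_w$ with $\sum_\ell w_\ell\,\E_{Q_w}[\ell]\le\beta$. Then from $T$ samples we can construct a mixture $\bar Q$ of these rules such that
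\[
\E_{\bar Q}[\ell]\le\beta+\xi\sqrt{c_\ell/T}\qquad\text{for all }\ell\in\cH,
\]
where $\xi\ge0$ is a random variable with $\E[\xi]\le20$. If all costs are equal, the construction does not need to know $\beta$.
\end{lemma}

\subsection{Learning the Pilot}\label{sec:pilot}

Let $\cB$ consist of the functions $(x,q)\mapsto\ind[x\in G]\,\sigma(q)$, where $G\in\cG$ and $\sigma:\cP\to\{-1,1\}$ changes sign at most $K+1$ times. Then $\cB=-\cB$ and $\ln|\cB|\le b-2$. For a predictor with outputs $q\in\cP$, define its \emph{pilot error} by
\[
\varepsilon=\sup_{f\in\mathrm{conv}(\cB)}\big|\E[f(x,q)_+\,R(q,y)]\big| .
\]

\begin{lemma}\label{lem:pilot}
From $T$ samples we can learn a pilot with $\E[\varepsilon]\le6\alpha+20L(J+1)\sqrt{b/T}$.
\end{lemma}
\begin{proof}
Given a sequence $g_1,g_2,\dots$ in $\cB$, let $A_j$ be the average of its first $4^j$ terms. Define
\[
F_0=(A_0)_+,\qquad F_j=(A_j)_+-(A_{j-1})_+\quad(j\ge1),\qquad\tau_j=L2^{-j}.
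\]
For $0\le j\le J$ and every choice of $g_1,\dots,g_{4^j}$, include the two tests $\pm\clip(F_j(x,q)/\tau_j)\,R(q,y)$, each with cost $4^jb$. The condition on costs holds because $\sum_j2e^{-2\cdot4^j}\le1$. At each $x$, a mixture of these tests has the form $a(q)R(q,y)$ with $|a|\le1$. So Lemma~\ref{lem:hedge} supplies the rules required by Lemma~\ref{lem:onepass}, with $\beta=\Lambda/n$. Let the pilot be the resulting mixture.

Fix $f\in\mathrm{conv}(\cB)$, and draw the $g_i$ independently from a distribution on $\cB$ with mean $f$. Fix a point $(x,q)$. By Hoeffding's inequality, for $j\ge1$,
\[
\Pr[|F_j|>\tau_j]\le\Pr\big[|A_j-f|>\tfrac{\tau_j}2\big]+\Pr\big[|A_{j-1}-f|>\tfrac{\tau_j}2\big]\le4e^{-L^2/32}=4\alpha^2 .
\]
Also $|F_j|\le1$ for all $j$, and $\tau_0\ge1$. The sum $\sum_{j\le J}F_j$ equals $(A_J)_+$, and $\E|A_J-f|\le2^{-J}\le\alpha$. Hence, at every $(x,q)$,
\[
\Big|f_+-\E_g\sum_{j=0}^J\tau_j\,\clip(F_j/\tau_j)\Big|\le\alpha+4J\alpha^2\le5\alpha .
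\]
Multiply by $R(q,y)$, take expectations, and apply the guarantee of Lemma~\ref{lem:onepass} to each test:
\[
\big|\E[f_+R]\big|\le5\alpha+\sum_{j=0}^J\tau_j\Big(\frac\Lambda n+\xi\,2^j\sqrt{b/T}\Big)\le6\alpha+\xi L(J+1)\sqrt{b/T}.
\]
The right side does not depend on $f$.
\end{proof}

\subsection{Answering Auditors on a Coarse Grid}\label{sec:answer}

Freeze the pilot. Apply it to $K$ fresh samples, and let $V$ consist of its $K$ outputs together with $0$ and $1$. A \emph{gap} is an open interval between consecutive elements of $V$. Let $\mu(V)$ be the largest probability that the pilot's output on a new sample lands in a union of at most $M$ gaps.

\begin{lemma}\label{lem:gaps}
$\E[\mu(V)]\le1/2$.
\end{lemma}
\begin{proof}
Represent each output of the pilot as the value of its quantile function at an independent uniform variable. The $K$ uniform variables that define $V$ cut $[0,1]$ into $K+1$ spacings. A new output can land in a given gap only if its uniform variable lands in one particular spacing, and different gaps correspond to different spacings. So $\mu(V)$ is at most the sum of the $M$ largest spacings. Each spacing $S$ satisfies $\Pr[S>t]=(1-t)^K$. Therefore, for $t=1/(4M)$,
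\[
\E[\mu(V)]\le Mt+(K+1)\,\E[(S-t)_+]=Mt+(1-t)^{K+1}\le\tfrac14+e^{-2}<\tfrac12 .\qedhere
\]
\end{proof}

For $q\in[0,1]$, let $q^-$ be the largest element of $V$ that is at most $q$, and let $q^+$ be the smallest that is at least $q$.

\begin{algorithm}[H]
\caption{Answering an auditor $\phi$ at a point $x$}\label{alg:answer}
\begin{enumerate}
\item Draw $q$ from the pilot at $x$. Write $a(v)=\phi(x,v)$ for $v\in V$.
\item If $a(q^-)\le0$ or $a(q^+)\ge0$, draw $p\in\{q^-,q^+\}$ so that
\[
\E[a(p)]=\min(a(q^-),0)+\max(a(q^+),0),
\]
using $q^-$ only if $a(q^-)\le0$, and $q^+$ only if $a(q^+)\ge0$.
\item Otherwise, if some distribution of $p\in V$ has $\E[a(p)r(p)]\le\Lambda\alpha$ for all $r\in\cR$, draw $p$ from it.
\item Otherwise, abstain.
\end{enumerate}
\end{algorithm}

Step 2 is always feasible. If only one of its two conditions holds, we use the corresponding endpoint. If both hold, the target $a(q^-)+a(q^+)$ lies between $a(q^-)$ and $a(q^+)$. The following lemma is the core of the upper bound.

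\begin{lemma}\label{lem:answer}
Let $\phi$ be any auditor, and let $\varepsilon$ be the pilot error. Algorithm~\ref{alg:answer} abstains with probability at most $\mu(V)$, and
\[
\E\big[\ind[p\ne\bot]\,\phi(x,p)R(p,y)\big]\le\Lambda\alpha+2\varepsilon .
\]
\end{lemma}
\begin{proof}
Call a gap \emph{bad} if there are a point $x\in\cX$ and a number $\theta$ in the gap such that
\begin{equation}\label{eq:bad}
\phi(x,v)(\theta-v)>\alpha\qquad\text{for all }v\in V .
\end{equation}
Choose one such pair $(x,\theta)$ for each bad gap, and separate consecutive bad gaps by elements of $V$. The result is an $\alpha$-staircase, so there are at most $M$ bad gaps.

Suppose the algorithm abstains at $(x,q)$. The restrictions of the functions in $\cR$ to $V$ form a compact convex set. Since Step 3 failed, the minimax theorem gives $r\in\cR$ with $a(v)r(v)>\Lambda\alpha$ for all $v\in V$. Let $\theta$ be a zero of $r$. For $v\in V$, the nonzero number $r(v)$ has the sign of $\theta-v$, and $|r(v)|\le\Lambda|\theta-v|$. So \eqref{eq:bad} holds. Because Step 2 did not apply, $a(q^-)>0>a(q^+)$, and hence $q^-<\theta<q^+$. In particular $q\notin V$, and $q$ lies in a bad gap. The bad gaps depend only on $\phi$ and $V$, and the law of $q$ does not depend on $\phi$. This proves the first claim.

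For the second claim, we show that for all $x$ and $q$,
\begin{equation}\label{eq:slope}
\E\big[\ind[p\neq\bot]\,a(p)r_x(p)\bigm|x,q\big]\le\Lambda\alpha+\big(\min(a(q^-),0)+\max(a(q^+),0)\big)\,r_x(q).
\end{equation}
In Step 2, monotonicity gives $r_x(q^-)\ge r_x(q)\ge r_x(q^+)$. The sign conditions then give $a(p)r_x(p)\le a(p)r_x(q)$ for every $p$ that is used, and \eqref{eq:slope} follows from the choice of $\E[a(p)]$. In Steps 3 and 4 the coefficient of $r_x(q)$ is zero, and the left side is at most $\Lambda\alpha$.

The maps $q\mapsto q^-$ and $q\mapsto q^+$ are monotone and take at most $K+2$ values. So $f(x,q)=\phi(x,q^+)$ and $f'(x,q)=-\phi(x,q^-)$ both belong to $\mathrm{conv}(\cB)$. The coefficient of $r_x(q)$ in \eqref{eq:slope} is $f_+-f'_+$. Taking expectations, the last term of \eqref{eq:slope} contributes at most $2\varepsilon$.
\end{proof}

Set $A=(\Lambda+12)\alpha$ and $B=120L(J+1)\sqrt b$.

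\begin{lemma}[One Stage]\label{lem:stage}
For every $T\ge0$, from $T$ samples we can learn a partial predictor with at most $K+2$ values whose expected abstention probability is at most $1/2$ and whose expected error is at most $A+B/\sqrt{T+1}$.
\end{lemma}
\begin{proof}
If $T<3K$ then $B/\sqrt{T+1}\ge1$, and a constant predictor suffices. Otherwise use three disjoint blocks of $T'=\lfloor T/3\rfloor\ge K$ samples. The first trains the pilot and the second determines $V$. Condition on these two blocks.

Apply Lemma~\ref{lem:onepass} to the third block, with actions $V\cup\{\bot\}$. The tests are $\ind[x\in G]\,\sigma(p)R(p,y)$ for $G\in\cG$ and $\sigma\in\{-1,1\}^V$, with value $0$ at $p=\bot$. There are at most $|\cG|2^{K+2}\le e^b$ of them, and we give each the cost $b$. A mixture of tests defines an auditor, so Lemma~\ref{lem:answer} supplies the rules with $\beta=\Lambda\alpha+2\varepsilon$. The costs are equal, so the learner need not know $\varepsilon$.

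The resulting mixture abstains with probability at most $\mu(V)$, and Lemma~\ref{lem:gaps} applies. Its error is the largest mean of any test. By Lemma~\ref{lem:pilot}, the expectation of this error is at most
\[
\Lambda\alpha+2\E[\varepsilon]+20\sqrt{b/T'}\le A+60L(J+1)\sqrt{b/T'} .
\]
Finally, $T+1\le4T'$.
\end{proof}

\subsection{Serving the Whole Population}\label{sec:peel}

\begin{algorithm}[H]
\caption{The learner with $S$ stages and $T$ samples}\label{alg:peel}
\begin{enumerate}
\item If $S=0$, return a constant predictor.
\item Apply Lemma~\ref{lem:stage} to $\lfloor T/4\rfloor$ samples. Let $h_1$ be the result and $u(x)$ its probability of abstaining at $x$.
\item Keep each remaining sample $(x,y)$ independently with probability $u(x)$. Run this algorithm with $S-1$ stages on the kept samples to obtain $h_2$.
\item Return the predictor that follows $h_1$, and follows $h_2$ whenever $h_1$ abstains.
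\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:peel}
On every admissible distribution, Algorithm~\ref{alg:peel} has expected error at most $2^{-S}+2A+12B/\sqrt{T+1}$.
\end{lemma}
\begin{proof}
We use induction on $S$. The case $S=0$ holds because the error is at most $1$. For $S\ge1$, condition on $h_1$ and let $\bar u=\E[u(x)]$. If $\bar u=0$ then $h_2$ contributes nothing. Otherwise let $\cD'$ be $\cD$ reweighted by $u(x)/\bar u$. It is admissible, since the conditional laws of the labels are unchanged. By the triangle inequality, the final error is at most $\Err_\cD(h_1)+\bar u\,\Err_{\cD'}(h_2)$.

Let $T_2=T-\lfloor T/4\rfloor$. The number $N$ of kept samples is binomial with parameters $T_2$ and $\bar u$, and given $N$ they are independent draws from $\cD'$. We have $\E[1/(N+1)]\le1/(\bar u(T_2+1))$ and $T_2+1\ge\frac34(T+1)$. The induction hypothesis and Jensen's inequality give
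\[
\E\big[\bar u\,\Err_{\cD'}(h_2)\bigm|h_1\big]\le\bar u\,(2^{1-S}+2A)+12B\sqrt{\frac{4\bar u}{3(T+1)}} .
\]
Now $\E[\bar u]\le1/2$ and $\lfloor T/4\rfloor+1\ge(T+1)/4$. So the expected final error is at most
\[
A+\frac{2B}{\sqrt{T+1}}+2^{-S}+A+\frac{12B\sqrt{2/3}}{\sqrt{T+1}},
\]
and $2+12\sqrt{2/3}<12$.
\end{proof}

We can now drop the assumption that $\cG$ is finite.

\begin{theorem}\label{thm:upper}
For every $\cG$ of finite VC dimension and every $\alpha\le1/2$,
\[
T_\cG(\alpha)=O\Big(\frac{\VC(\cG)+s_\cG(\alpha)}{\alpha^2}\log^4\frac1\alpha\Big).
\]
The learned predictor uses $O(s_\cG(\alpha)\log(1/\alpha))$ distinct values.
\end{theorem}
\begin{proof}
Draw $O((\VC(\cG)+1)\log(1/\alpha)/\alpha)$ points, and let $\cG'$ contain one group for each subset of them that $\cG$ cuts out. By Sauer's lemma, $\ln|\cG'|=O(\VC(\cG)\log(1/\alpha))$. By the $\epsilon$-net theorem for symmetric differences \citep{BEHW}, with probability at least $9/10$ any two groups that agree on these points differ on a set of mass at most $\alpha$. In that event, the error of any predictor for $\cG$ exceeds its error for $\cG'$ by at most $\alpha$.

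Run Algorithm~\ref{alg:peel} for $\cG'$ with $M=s_\cG(\alpha)\ge s_{\cG'}(\alpha)$, with $S=J$, and with $T=\lceil(12B/\alpha)^2\rceil$ fresh samples. Since $b=O((\VC(\cG)+M)\log(1/\alpha))$, this $T$ has the stated order. By Lemma~\ref{lem:peel} and Markov's inequality, the error for $\cG'$ is $O(\alpha)$ with probability at least $4/5$. So there is a constant integer $k$ such that the error for $\cG$ is at most $k\alpha$ with probability at least $7/10$. The predictor has at most $J(K+2)+1$ values. Replace $\alpha$ by $\alpha/k$ and apply Lemma~\ref{lem:scale}.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

\subsection{An Outline of the Approach}

\begin{enumerate}
\item We hide one bit in the label distribution of each of $m$ individuals, by a shift of order $\alpha$. If a multivalid predictor reveals most of the bits, then learning it takes $\Omega(m/\alpha^2)$ samples.
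\item When the individuals are shattered, the groups reveal the bits directly.
\item When they form a staircase, its auditor confines most predictions for each individual to a window that belongs to that individual alone. Validity on the whole population, window by window, then reveals the bits.
\end{enumerate}

\subsection{Hiding Bits in the Labels}

\begin{lemma}\label{lem:laws}
There are a constant $\kappa\in(0,1]$ and admissible label distributions $P_t$, for $t\in[1/3,2/3]$, whose mean residuals $\rho_t(v)=\E_{y\sim P_t}[R(v,y)]$ satisfy:
\begin{enumerate}
\item[(i)] $\rho_t(v)=\kappa(t-v)$ for $v\in[1/4,3/4]$;
\item[(ii)] $\rho_t(v)/(t-v)\ge\kappa$ for all $v\in[0,1]$ other than $t$;
\item[(iii)] $\mathrm{KL}(P_t\|P_{t'})\le5(t-t')^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For means, take $\kappa=1$ and let $P_t$ be Bernoulli with mean $t$. For intervals, take $\kappa=\min(\delta,1-\delta)$. Let $P_t$ have constant density on each of $[0,\frac14]$, $[\frac14,\frac34]$ and $[\frac34,1]$, with masses
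\[
1-\delta-\kappa(t-\tfrac14),\qquad\kappa/2,\qquad\delta-\kappa(\tfrac34-t).
\]
The first and last masses are at least $7\kappa/12$, so the density lies in $[\kappa,4]$. This gives (i) and (ii). The $\chi^2$ divergence is at most $\frac92(t-t')^2$ for means and $\frac{24}7\kappa(t-t')^2$ for intervals, which gives (iii).
\end{proof}

Set $k=\lceil5440/\kappa\rceil$, $\gamma=k\alpha$ and $\Delta=\gamma/32$, and assume that $\gamma\le1/2$. Take distinct points $x_j$ and centers $t_j\in[3/8,5/8]$, indexed by a set $I$ of size $m\ge1$. For $z\in\{-1,1\}^I$, let $\cD_z$ draw $j\in I$ uniformly, set $x=x_j$, and draw $y$ from $P_{t_j+\Delta z_j}$. For a fixed predictor, the joint law of $(j,p)$ does not depend on $z$.

Call this family \emph{rigid} if, whenever one predictor has error at most $\alpha$ on both $\cD_z$ and $\cD_{z'}$, the vectors $z$ and $z'$ differ in at most $m/10$ places.

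\begin{lemma}\label{lem:assouad}
If a rigid family on $m$ points exists, then $T_\cG(\alpha)\ge m/(250\Delta^2)$.
\end{lemma}
\begin{proof}
We use Assouad's method. Given the output of a successful learner with $T$ samples, let $\hat z$ be any vector for which that output has error at most $\alpha$ on $\cD_{\hat z}$, or an arbitrary vector if there is none. With probability at least $2/3$, $\hat z$ differs from the true $z$ in at most $m/10$ places. So the expected fraction of wrong bits is at most $2/5$.

If two vectors differ in one place, the laws of the corresponding samples have KL divergence at most $20T\Delta^2/m$. By Pinsker's inequality their total variation distance is at most $\sqrt{10T\Delta^2/m}$. For uniform $z$, each bit of $\hat z$ is therefore wrong with probability at least $\frac12\big(1-\sqrt{10T\Delta^2/m}\big)$. Comparing the two bounds gives the claim.
\end{proof}

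\begin{lemma}\label{lem:shatter}
If $\cG$ shatters the points $x_j$ and every $t_j$ equals $1/2$, then the family is rigid.
\end{lemma}
\begin{proof}
Suppose $h$ has error at most $\alpha$ on $\cD_z$ and $\cD_{z'}$, and let $W=[1/4,3/4]$. Use the group $\cX$ with sign $+1$ below $W$ and $-1$ above $W$. By Lemma~\ref{lem:laws}(ii), $\Pr[p\notin W]\le12\alpha/\kappa$.

Let $G$ contain exactly those $x_j$ with $z_j>z'_j$. By Lemma~\ref{lem:laws}(i), the means of $\ind[x\in G,\,p\in W]R(p,y)$ under $\cD_z$ and $\cD_{z'}$ differ by $2\kappa\Delta\Pr[x\in G,\,p\in W]$. This difference is at most $2\alpha$. The same holds with $z$ and $z'$ exchanged. Hence
\[
\Pr[z_j\ne z'_j]\le\frac{2\alpha}{\kappa\Delta}+\frac{12\alpha}\kappa\le\frac{70}{\kappa k}<\frac1{10}.\qedhere
\]
\end{proof}

\subsection{From Staircases to Hard Distributions}

Take a $\gamma$-staircase of length $M=s_\cG(\gamma)\le1/\gamma$, and let $I$ be its set of short indices. Thus $m\ge M/2$. For $j\in I$ define a center and a window:
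\[
t_j=\frac38+\frac18\Big(\theta_j+\frac jM\Big),\qquad W_j=\Big\{v:|v-t_j|<\frac1{16M}\Big\}.
\]
The windows are disjoint subsets of $[1/4,3/4]$, and $\Delta\le1/(32M)$.

\begin{lemma}\label{lem:windows}
If $h$ has error at most $\alpha$ on some $\cD_z$, then $\Pr[p\notin W_j]\le256/(\kappa k)$, where the probability is over both $j$ and $p$.
\end{lemma}
\begin{proof}
Write $t'_j=t_j+\Delta z_j$. These numbers increase with $j$. For $v\in[0,1]$, let $i$ be the largest index in $I$ with $t'_i\le v$, and let $i'$ be the smallest index in $I$ with $t'_{i'}>v$. Define
\[
\psi(x,v)=\begin{cases}
\frac12\big(\phi(x,v_i)+\phi(x,v_{i'-1})\big)&\text{if both $i$ and $i'$ exist},\\
+1&\text{if $i$ does not exist},\\
-1&\text{if $i'$ does not exist}.
\end{cases}
\]
This is a sum of two auditors, one with the weights of $\phi$ and one supported on $\cX$. We claim that for all $j\in I$ and $v\in[0,1]$,
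\begin{equation}\label{eq:window}
\psi(x_j,v)\,(t'_j-v)\ge\frac\gamma{128}\,\ind[v\notin W_j].
\end{equation}
Note that $v\notin W_j$ implies $|t'_j-v|\ge1/(32M)\ge\gamma/32$. This proves \eqref{eq:window} in the last two cases of the definition.

In the first case, suppose $j\le i$; the case $j\ge i'$ is symmetric. Both $\phi(x_j,v_i)$ and $\phi(x_j,v_{i'-1})$ are negative and $t'_j\le v$, so the left side of \eqref{eq:window} is nonnegative. Now let $v\notin W_j$. Since $i$ is short, $v_i-\theta_j\le\theta_i-\theta_j+2/M$. If $j=i$, then $v-t'_j\ge1/(32M)$. If $j<i$, then
\[
v-t'_j\ge t'_i-t'_j\ge\frac{\theta_i-\theta_j}8+\frac1{16M}.
\]
Either way, $v-t'_j\ge(v_i-\theta_j)/64$. The staircase condition gives $|\phi(x_j,v_i)|\ge\gamma/(v_i-\theta_j)$, and \eqref{eq:window} follows.

By Observation~\ref{obs:auditor}, Lemma~\ref{lem:laws}(ii) and \eqref{eq:window},
\[
2\alpha\ge\E[\psi(x,p)R(p,y)]\ge\frac{\kappa\gamma}{128}\Pr[p\notin W_j].\qedhere
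\]
\end{proof}

\begin{lemma}\label{lem:rigid}
The family built from the staircase is rigid.
\end{lemma}
\begin{proof}
Suppose $h$ has error at most $\alpha$ on $\cD_z$ and $\cD_{z'}$. Let $\sigma$ equal $(z_i-z'_i)/2$ on each window $W_i$, and $0$ elsewhere. Since $\cX\in\cG$, the means of $\sigma(p)R(p,y)$ under the two distributions differ by at most $2\alpha$. By Lemma~\ref{lem:laws}(i), the difference equals $2\kappa\Delta\,\E[\sigma(p)(z_j-z'_j)/2]$.

The quantity inside this expectation is $0$ if $z_j=z'_j$. It is $1$ if $z_j\ne z'_j$ and $p\in W_j$, and it is always at least $-1$. By Lemma~\ref{lem:windows},
\[
\Pr[z_j\ne z'_j]\le\frac\alpha{\kappa\Delta}+2\Pr[p\notin W_j]\le\frac{32+512}{\kappa k}\le\frac1{10}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\cG$ with $\cX\in\cG$ and every $\alpha\le1/(2k)$,
\[
T_\cG(\alpha)=\Omega\Big(\frac{\VC(\cG)+s_\cG(\alpha)}{\alpha^2}\Big).
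\]
Moreover, there is an admissible distribution on which every predictor with error at most $\alpha$ uses $\Omega(s_\cG(\alpha))$ distinct values.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:assouad} to the families of Lemmas~\ref{lem:shatter} and~\ref{lem:rigid}, and note that $M\ge s_\cG(\alpha)/k$ by Lemma~\ref{lem:scale}. If the VC dimension is infinite, the first family can be arbitrarily large. For the last claim, Lemma~\ref{lem:windows} shows that at least $m/2$ of the disjoint windows contain a value of the predictor.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove Theorem~\ref{thm:main}.

\section{Rates for Particular Collections of Groups}\label{sec:examples}

\subsection{Two Bounds on the Staircase Dimension}

Let $\pi^*(k)$ be the largest number of distinct membership patterns that $k$ groups of $\cG$ induce on $\cX$. This is the dual shatter function of $\cG$.

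\begin{lemma}\label{lem:packing}
If $\pi^*(k)=O(k^d)$, then $s_\cG(\alpha)=O\big((\log(1/\alpha)/\alpha)^{d/(d+1)}\big)$.
\end{lemma}
\begin{proof}
Take an $\alpha$-staircase of length $M\ge2$ whose auditor has weights $w$. If $j<j'$ and $j$ is short, then $\phi(x_j,v_j)\le-\alpha M/2$ and $\phi(x_{j'},v_j)>0$. So a group drawn from $w$ separates $x_j$ from $x_{j'}$ with probability at least $\alpha M/2$.

Draw $k=\lceil4\ln M/(\alpha M)\rceil$ groups independently. Each pair of short indices remains unseparated with probability at most $M^{-2}$, so some draw separates all such pairs. Hence $M/2\le\pi^*(k)$. By Lemma~\ref{lem:scale}, $k\le6\ln(1/\alpha)/(\alpha M)$. Rearranging gives the claim.
\end{proof}

Say that $\cG$ \emph{contains a $d$-dimensional grid of side $m$} if there are points $x_z$, for $z\in[m]^d$, with the following property. For each coordinate $i$, the groups of $\cG$ cut out on these points all members of one of the four families
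\[
\{z_i=c\}_{c\in[m]},\qquad\{z_i\ne c\}_{c\in[m]},\qquad\{z_i\ge c\}_{c\in[m]},\qquad\{z_i<c\}_{c\in[m]} .
\]

\begin{lemma}\label{lem:grid}
If $\cG$ contains a $d$-dimensional grid of side $m$ and $\alpha\le2^{-d-3}m^{-d-1}$, then $s_\cG(\alpha)\ge m^d$.
\end{lemma}
\begin{proof}
Order the $M=m^d$ points lexicographically, and set $\theta_j=(j-\frac12)/M$ and $v_j=j/M$. For the cut that follows the point $u\in[m]^d$, consider
\[
f_u(z)=\sum_{i=1}^d2^{d-i}\,\sgn(z_i-u_i)-\frac12,\qquad\text{where }\sgn(0)=0 .
\]
This is at least $1/2$ if $z$ comes after $u$, and at most $-1/2$ otherwise. We have
\[
\sgn(z_i-u_i)=\sum_{c}\sgn(c-u_i)\ind[z_i=c]=\ind[z_i\ge u_i+1]+\ind[z_i\ge u_i]-1 .
\]
So in all four cases $f_u$ is a combination of group indicators. Each of the $m$ groups for coordinate $i$ has a coefficient of magnitude at most $2^{d-i}$, and $\cX$ has a coefficient of magnitude at most $2^dm$. These bounds do not depend on $u$, and they sum to at most $2^{d+1}m$. Hence a single auditor equals $f_u/(2^{d+1}m)$ at the cut after $u$, for every $u$. Since $|\theta_j-v_i|\ge1/(2M)$, we obtain a $2^{-d-3}m^{-d-1}$-staircase.
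\end{proof}

Suppose that $\cG$ has finite VC dimension, satisfies $\pi^*(k)=O(k^d)$, and contains $d$-dimensional grids of every side. Then the two lemmas give $s_\cG(\alpha)=\tilde\Theta(\alpha^{-d/(d+1)})$, and Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:rate}
T_\cG(\alpha)=\tilde\Theta\big(\alpha^{-3+1/(d+1)}\big).
\end{equation}
In \eqref{eq:rate} and in Corollaries~\ref{cor:overlap}--\ref{cor:trichotomy}, the collection is fixed and $\alpha\to0$.

\subsection{Bounded Group Membership and Geometric Groups}

We begin with the setting of Appendix B of \citet{GJNPR}.

\begin{corollary}\label{cor:overlap}
If every $x$ belongs to at most $d$ groups other than $\cX$, then $T_\cG(\alpha)=\tilde O(\alpha^{-3+1/(d+1)})$. This is tight for $d$ categorical attributes, that is, for $\cX=\mathbb{N}^d$ with the groups $\cX$ and $\{x:x_i=c\}$.
\end{corollary}
\begin{proof}
We have $\pi^*(k)\le(k+1)^d$. Each point of a shattered set of size $D$ lies in at least $2^{D-1}$ groups, so $\VC(\cG)\le1+\log_2(d+1)$. The attribute groups contain grids of every side.
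\end{proof}

\begin{corollary}
Let $\cX=\mathbb{R}^d$, and let $\cG$ consist of $\cX$ together with all halfspaces, all balls, or all axis-aligned boxes. Then \eqref{eq:rate} holds. It continues to hold if we add any sets that are Boolean combinations of a bounded number of polynomial inequalities of bounded degree.
\end{corollary}
\begin{proof}
These collections have finite VC dimension, and $O(k)$ polynomials of bounded degree have $O(k^d)$ sign patterns on $\mathbb{R}^d$ \citep[Chapters 6 and 10]{Mat}. Halfspaces, boxes and large balls each cut out the sets $\{z_i\ge c\}$ on $[m]^d$.
\end{proof}

For these collections the exponent is set by the number of features. Making the shapes more complicated changes the VC dimension but not the exponent.

\subsection{The Possible Rates}

\begin{corollary}\label{cor:trichotomy}
Every collection $\cG$ with $\cX\in\cG$ falls into one of three cases.
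\begin{enumerate}
\item $\cG$ is finite, and $T_\cG(\alpha)=\tilde\Theta(\alpha^{-2})$.
\item $\cG$ is infinite with $\VC(\cG)=D<\infty$, and $\Omega(\alpha^{-5/2})\le T_\cG(\alpha)\le\tilde O(\alpha^{-3+2^{-D-1}})$.
\item $\VC(\cG)=\infty$, and $T_\cG(\alpha)=\infty$ for all small $\alpha$.
\end{enumerate}
If $\cG$ is an infinite hierarchy, meaning that any two groups are nested or disjoint, then $T_\cG(\alpha)=\tilde\Theta(\alpha^{-5/2})$.
\end{corollary}
\begin{proof}
The points of a staircase have distinct membership patterns, so $s_\cG(\alpha)\le2^{|\cG|}$. This gives the first case, and Theorem~\ref{thm:lower} gives the third. In the second case the dual VC dimension is at most $d=2^{D+1}-1$, so $\pi^*(k)=O(k^d)$ \citep[Chapter 10]{Mat}. Lemma~\ref{lem:packing} gives the upper bound.

For the lower bound it suffices, by Lemma~\ref{lem:grid}, to find one-dimensional grids of every side. Choose a point $x_1$ that lies in some groups but not all. It splits $\cG$ into two nonempty parts. Keep an infinite part, pick $G_1$ from the other, and repeat within the kept part. This gives sequences $(x_i)$ and $(G_i)$ such that $\ind[x_i\in G_j]\ne\ind[x_i\in G_i]$ whenever $j>i$. By the pigeonhole principle and Ramsey's theorem, we may pass to an infinite subsequence on which $\ind[x_i\in G_i]$ is constant and $\ind[x_i\in G_j]$ is constant over $j<i$. The four possible pairs of constants give the four families in the definition of a grid.

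Finally, a hierarchy has VC dimension at most $2$ and satisfies $\pi^*(k)\le k+1$.
\end{proof}

The dependence on $D$ in the second case is nearly optimal. For $D\ge2$, the collection of Corollary~\ref{cor:overlap} with $d=2^{D-1}-1$ attributes has VC dimension at most $D$ and exponent $3-2^{-D+1}$.

The constants in Theorem~\ref{thm:main} do not depend on $\cG$, so we may also let the collection vary with $\alpha$.

\begin{corollary}
Let $k=k(\alpha)$. If $k=o(\log(1/\alpha))$, then every collection of at most $k$ groups has $T_\cG(\alpha)\le\alpha^{-2-o(1)}$. If $k=\omega(\log(1/\alpha))$, then some collection of at most $k$ groups has $T_\cG(\alpha)\ge\alpha^{-3+o(1)}$.
\end{corollary}
\begin{proof}
The first claim follows from $s_\cG(\alpha)\le2^k$ and $\VC(\cG)\le\log_2k$. For the second, fix $m\ge2$ and let $d$ be the largest integer with $(2m)^d\le1/(8m\alpha)$. A $d$-dimensional grid of side $m$ needs only $dm+1=O_m(\log(1/\alpha))$ groups, which is at most $k$ for small $\alpha$. By Lemma~\ref{lem:grid}, its staircase dimension is at least $m^d=\Omega_m(\alpha^{-\ln m/\ln(2m)})$. Since $m$ is arbitrary, the claim follows.
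\end{proof}

\begin{thebibliography}{99}

\bibitem[Alon et al.(2019)]{ALMM} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Balogh and Bollob\'as(2005)]{BB} J.~Balogh and B.~Bollob\'as. Unavoidable traces of set systems. \emph{Combinatorica}, 25, 2005.

\bibitem[Blumer et al.(1989)]{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36, 1989.

\bibitem[Collina et al.(2026)]{CLNR} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.

\bibitem[Dudley(1978)]{Dud} R.~Dudley. Central limit theorems for empirical measures. \emph{Annals of Probability}, 6, 1978.

\bibitem[Foster(1999)]{Fos} D.~Foster. A proof of calibration via Blackwell's approachability theorem. \emph{Games and Economic Behavior}, 29, 1999.

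\bibitem[Foster and Hart(2021)]{FH} D.~Foster and S.~Hart. Forecast hedging and calibration. \emph{Journal of Political Economy}, 129, 2021.

\bibitem[Ghuge et al.(2025)]{GMS} R.~Ghuge, V.~Muthukumar, and S.~Singla. Improved and oracle-efficient online $\ell_1$-multicalibration. In \emph{ICML}, 2025.

\bibitem[Gibbs and Tibshirani(2025)]{GT} I.~Gibbs and R.~Tibshirani. Sample-efficient omniprediction for proper losses. Preprint, 2025.

\bibitem[Gupta et al.(2021)]{GJNPR} V.~Gupta, C.~Jung, G.~Noarov, M.~Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. arXiv:2101.01739, 2021.

\bibitem[H\'ebert-Johnson et al.(2018)]{HKRR} U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[Hu et al.(2022)]{HPR} L.~Hu, C.~Peale, and O.~Reingold. Metric entropy duality and the sample complexity of outcome indistinguishability. In \emph{ALT}, 2022.

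\bibitem[Huang et al.(2026)]{HMRZ} Z.~Huang, J.~Morgenstern, A.~Roth, and C.~J. Zhang. Instance-adaptive online multicalibration. arXiv:2605.09273, 2026.

\bibitem[Jung et al.(2023)]{JNRR} C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Batch multivalid conformal prediction. In \emph{ICLR}, 2023.

\bibitem[Lu et al.(2026a)]{LBPK} J.~Lu, K.~Balasubramanian, A.~Podkopaev, and S.~P. Kasiviswanathan. Sample complexity of multicalibration for multilevel properties. arXiv:2608.04288, 2026.

\bibitem[Lu et al.(2026b)]{LNR} J.~Lu, G.~Noarov, and A.~Roth. Calibrated multiaccuracy: Deterministic and randomized sample complexity. arXiv:2611.03305, 2026.

\bibitem[Matou\v{s}ek(2002)]{Mat} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem[Noarov et al.(2025)]{NRRX} G.~Noarov, R.~Ramalingam, A.~Roth, and S.~Xie. High-dimensional prediction for sequential decision making. In \emph{ICML}, 2025.

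\bibitem[Okoroafor(2026)]{Oko} P.~Okoroafor. The sample complexity of multicalibration with an ERM oracle. arXiv:2610.14363, 2026.

\bibitem[Rakhlin et al.(2015)]{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161, 2015.

\bibitem[Shabat et al.(2020)]{SCM} E.~Shabat, L.~Cohen, and Y.~Mansour. Sample complexity of uniform convergence for multicalibration. In \emph{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Proofs from Section~\ref{sec:upper}}\label{app:onepass}

\begin{proof}[Proof of Lemma~\ref{lem:onepass}]
Our $\xi$ will be at least $1$, so we may discard the tests with $c_\ell>T$. The conclusion is trivial if no tests remain or if $\beta>1$, so assume otherwise. Let $\eta_\ell=\frac14\sqrt{c_\ell/T}\le\frac14$.

Process the samples in order. In round $t$, choose weights $w_t$, draw $p_t\sim Q_{w_t}(x_t)$, and write $\ell_t=\ell(x_t,p_t,y_t)$. Define
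\[
U_t(\ell)=\exp\Big(-c_\ell+\eta_\ell\sum_{i\le t}(\ell_i-\beta)-4\eta_\ell^2t\Big),
\]
and take $w_t(\ell)$ proportional to $\eta_\ell U_{t-1}(\ell)$. When the costs are equal, these weights do not depend on $\beta$. The output is $\bar Q=\frac1T\sum_tQ_{w_t}$.

The inequality $e^{z-z^2}\le1+z$ holds for $|z|\le1/2$. It gives $U_t(\ell)\le U_{t-1}(\ell)\big(1+\eta_\ell(\ell_t-\beta)\big)$. By the choice of $w_t$ and the hypothesis on $Q_{w_t}$, the sum $\sum_\ell U_t(\ell)$ is a supermartingale. So $Z=\sum_\ell U_T(\ell)$ has mean at most $1$.

Let $\bar\ell_t=\E_{Q_{w_t}}[\ell]$, which is the conditional mean of $\ell_t$ given the earlier rounds. By Hoeffding's lemma,
\[
Z'=\sum_\ell\exp\Big(-c_\ell+\eta_\ell\sum_{t\le T}(\bar\ell_t-\ell_t)-\eta_\ell^2T/2\Big)
\]
also has mean at most $1$. Bound one term of each sum by the whole sum, take logarithms, and add. Since $\eta_\ell^2T=c_\ell/16$ and $c_\ell\ge1$, every test satisfies
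\[
\eta_\ell\sum_{t\le T}(\bar\ell_t-\beta)\le2c_\ell+\tfrac92\eta_\ell^2T+\ln Z+\ln Z'\le c_\ell\,(3+Z+Z').
\]
Dividing by $\eta_\ell T$ proves the lemma with $\xi=4(3+Z+Z')$.
\end{proof}

\end{document}
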